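# Optimal Sequential Random Distortion Testing in Noise of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random distortion testing (RDT) asks whether the running mean of an arbitrary signal, observed in additive noise, stays within a tolerance of a nominal value. Khanduri, Pastor, Sharma and Varshney proved that their algorithm *Seq*RDT meets prescribed levels $\alpha$ and $\beta$ for the probabilities of false alarm (PFA) and missed detection (PMD) when the noise is Gaussian. We obtain the same guarantee for every centered noise of unit variance, and we determine its cost. Up to powers of $\log(1/\alpha\beta)$, the optimal worst-case expected sample sizes are $\exp\sqrt{B\log(1/\beta)}$ under the null and $\exp\sqrt{A\log(1/\alpha)}$ under the alternative. The optimal fixed sample size is $\exp\sqrt{A\log(1/\alpha)+B\log(1/\beta)}$. The constants $A$ and $B$ are explicit, and a single new algorithm, *Reset*RDT, attains all three optima. In contrast, every test that thresholds the sample mean needs a number of samples polynomial in $1/\alpha$. The results also cover higher moment bounds and vector observations.**

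***Index Terms*—Sequential testing, random distortion testing, heavy-tailed noise, non-stationary signals, minimax sample size.**

## I. INTRODUCTION

A detector designed for very small error probabilities is governed by the tails of the noise, which are the hardest part of its distribution to measure. Guarantees that depend only on the noise power are therefore desirable, especially when no reliable model of the signal is available either.

A fixed-sample-size (FSS) test decides after a preset number of observations, while a sequential test lets the data determine when to stop. Wald's theory of sequential tests [2] requires likelihoods under both hypotheses. RDT [3] and its FSS version *Block*RDT [4] replace the signal likelihood by a tolerance around a nominal value. Khanduri *et al.* [1] made this approach sequential; see [5] for a truncated version. Their algorithm *Seq*RDT fills a buffer of $M$ samples and then compares the sample mean with two thresholds.

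The model of [1] allows an unknown noise distribution, but its main guarantee [1, Theorem 5.2] assumes Gaussian noise. For other distributions, the bounds [1, Eqs. (21)–(22)] contain a Berry–Esseen term of order $M^{-1/2}$. Using them requires a known third moment and a buffer of order $\min(\alpha,\beta)^{-2}$. No optimality result is given there.

Confidence sequences handle several neighboring problems. Howard *et al.* [6] track a running mean under sub-Gaussian and related conditions. For a *constant* mean, a variance bound already gives sample sizes logarithmic in $1/\alpha$ [7], [8]. For drifting means, the Catoni-type method of Wang and Ramdas gives a confidence region for the whole vector of means, whose geometry they leave open [8, Sec. 10.2]. Mineiro [9] allows heavy tails and a changing mean, but needs nonnegative observations with bounded conditional means. The guarantees of [10] are asymptotic. In RDT, the $n$th signal sample can itself be of order $n$, so a large observation cannot simply be discarded as noise. To our knowledge, the optimal sample size in this setting was not known.

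Our contributions are as follows.

- We construct a test, *Reset*RDT, that has PFA at most $\alpha$, PMD at most $\beta$ and a deterministically bounded stopping time, for every noise distribution allowed in [1] (Theorem 5.1).
- We prove matching lower bounds for all tests. This determines the two minimax expected sample sizes and the minimax fixed sample size up to polylogarithmic factors (Theorem 5.2). In particular, sequential testing saves a *power* of the fixed sample size.
- We show that *Seq*RDT and *Block*RDT need polynomially many samples in $1/\alpha$, however their buffers and thresholds are tuned (Proposition 7.1). The sample size of *Reset*RDT grows more slowly than any power of $1/\alpha\beta$.
- We extend the results to vector observations, a direction left open in [1].

The closest probabilistic result is due to Bhattacharya, Palmowski and Zwart [11]. They showed that the sample mean of a centered heavy-tailed walk stays in a compact interval away from zero for $N$ steps with probability $\exp(-\Theta(\log^2N))$. They found the constant and showed that the walk makes one large jump per geometric scale. Our lower bound borrows their staircase of jumps. The additional difficulty here is the unknown signal, which can imitate noise jumps or cancel them, and which changes the constants. Restarting when intervals cease to intersect is a familiar device in signal compression [12] and change detection [13]. Converging thresholds go back to Anderson [14], and rare atoms are a standard source of lower bounds in mean estimation [15].

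Section II states the problem. Sections III and IV introduce the statistic and the algorithm, and Section V proves the main theorems. Section VI extends the model, Section VII compares the algorithms, and Section VIII concludes.

*Notation:* Logarithms are natural, $x_+=\max(x,0)$ and $\inf\emptyset=\infty$. We write $\langle U\rangle_N=N^{-1}\sum_{n=1}^NU_n$, and
$$L_\alpha=\log(1/\alpha),\qquad L_\beta=\log(1/\beta),\qquad L=L_\alpha+L_\beta .$$

## II. PROBLEM STATEMENT AND ASSUMPTIONS

We observe $Y_n=\Xi_n+X_n$ for $n\geq1$. The signal $\Xi$ is an arbitrary real random sequence. The noise $X$ is independent of $\Xi$, and its samples are i.i.d. with unknown distribution $\mathbb F$. Given $\xi_0\in\mathbb R$, we test
$$
\begin{cases}
\mathcal H_0:\ \forall N\geq N_0,\quad |\langle\Xi\rangle_N-\xi_0|\leq\tau^- &\text{(a.s.)},\\
\mathcal H_1:\ \forall N\geq N_0,\quad \tau^+\leq|\langle\Xi\rangle_N-\xi_0|\leq\tau_H &\text{(a.s.)}.
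\end{cases}\tag{1}
$$
This is problem (6) of [1] under Assumption 2.2 of that paper, that is, the signal model of [1, Theorem 5.2].

### A. Assumptions

*Assumption 2.1 (Tolerances):* The integer $N_0\ge1$ and the tolerances $0\leq\tau^-<\tau^+<\tau_H<\infty$ are known. We abbreviate
$$a=\tau^-,\qquad b=\tau^+,\qquad h=\tau_H.$$

*Assumption 2.2 (Noise):* We have $\mathbb E X_1=0$, $\mathbb EX_1^2=1$ and $\mathbb E|X_1|^p\leq\kappa$. The pair $(p,\kappa)$ is known, and either $(p,\kappa)=(2,1)$, or $p>2$ and $\kappa>1$.

*Remark 1:* The choice $p=2$ uses only the variance and covers every noise distribution in [1]. That paper also requires a finite third moment. Our lower bounds use finitely supported distributions, so they hold with or without this requirement. ∎

### B. Performance criteria

Let $\mathcal P_i$ be the set of distributions of $Y$ allowed under $\mathcal H_i$. A test, possibly randomized, consists of a stopping time $T\geq1$ and a decision $\mathcal D\in\{0,1\}$ made at time $T$. It has *levels* $(\alpha,\beta)$ if
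$$\sup_{\mathbb P\in\mathcal P_0}\mathbb P[T<\infty,\mathcal D=1]\leq\alpha,\qquad \sup_{\mathbb P\in\mathcal P_1}\mathbb P[T<\infty,\mathcal D=0]\leq\beta .$$
For $i=0,1$, let $N_i^*$ be the infimum of $\sup_{\mathbb P\in\mathcal P_i}\mathbb E[T]$ over these tests. Let $N^*_{\rm FSS}$ be the least $N$ for which one of them always has $T\leq N$.

The answer involves the following functions of $t\in[0,b)$:
$$R(t)=\frac{h+t}{b-t},\qquad r(t)=\frac{b+t}{b-t},$$
$$A(t)=\frac{2\log R(t)}{p-1},\qquad B(t)=\max\left\{\frac{2\log r(t)}{p-1},\ \frac{2\log R(t)}{p}\right\}.\tag{2}$$
Note that $0<B(t)\leq A(t)$. The symbols $R,r,A,B$ without an argument denote the values at $t=a$.

We use the partial sums
$$s_n=\sum_{k\leq n}(\Xi_k-\xi_0),\qquad W_n=\sum_{k\leq n}X_k,\qquad S_n=s_n+W_n .$$
Only $S_n$ is observed.

## III. TEST STATISTIC

Fix $\varepsilon\in(0,(b-a)/3)$ and put $\tau_\varepsilon=a+3\varepsilon$. Let $R_\varepsilon,r_\varepsilon,A_\varepsilon,B_\varepsilon$ be the values of the functions above at $t=\tau_\varepsilon$. The buffer size is
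$$M=\left\lceil\max\left\{N_0,\ \frac b\varepsilon,\ \big(2K(\varepsilon)\big)^{\frac1{p-1}},\ \Big(\frac{3\kappa h}{\varepsilon^{p+1}}\Big)^{\frac1p}\right\}\right\rceil,\tag{3}$$
where $K(\varepsilon)$ is given in Lemma A.1; for $p=2$ it equals $\varepsilon^{-2}$. Put $\ell(n)=\log(n/M)$. By Lemma A.1, for every $m\geq M$,
$$\mathbb P\big[\exists n>m:\ |W_n-W_m|>\varepsilon n\big]\leq\tfrac12e^{-(p-1)\ell(m)}.\tag{4}$$

Consider the intervals
$$\mathcal C_n=\{v:\ |v-S_n|\leq(a+\varepsilon)n\}.$$
Under $\mathcal H_0$, consecutive intervals have a common point until the accumulated noise moves substantially. We therefore define *reset times* by $\nu_0=M$ and
$$\nu_j=\inf\Big\{n>\nu_{j-1}:\ \bigcap_{k=\nu_{j-1}}^n\mathcal C_k=\emptyset\Big\}.$$
Late resets are less likely under $\mathcal H_0$ than early ones, so they receive more weight. For $N\geq M$, the test statistic and its reference curve are
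$$\Lambda_N=(p-1)\sum_{j\geq1:\ \nu_j\leq N}\ell(\nu_{j-1}),\qquad \Gamma_N=\big(\ell(N)-3\log R_\varepsilon\big)_+^2 .\tag{5}$$
Updating $\Lambda_N$ takes a constant number of operations per sample, since the current intersection is described by its two endpoints.

*Proposition 3.1:* For every $x>0$:

(i) under $\mathcal H_0$, $\ \mathbb P[\exists N\geq M:\ \Lambda_N\geq x]\leq e^{-x}$;

(ii) under $\mathcal H_1$, $\ \mathbb P[\exists N\geq M:\ A_\varepsilon\Lambda_N+B_\varepsilon x\leq\Gamma_N]\leq e^{-x}$.

*Proof:* By independence, we may condition on $\Xi$ and treat $(s_n)$ as deterministic. Let $\mathcal F_n=\sigma(X_1,\dots,X_n)$.

*Proof of statement (i):* Suppose that $\nu_{j-1}=m<\infty$ and that $|W_n-W_m|\leq\varepsilon n$ for all $n>m$. Since $|s_n|\leq an$, the point $W_m$ lies in every $\mathcal C_n$ with $n\geq m$, so $\nu_j=\infty$. Hence (4) gives
$$\mathbb P[\nu_j<\infty\mid\mathcal F_{\nu_{j-1}}]\leq e^{-(p-1)\ell(\nu_{j-1})}\quad\text{on }[\nu_{j-1}<\infty].$$
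Lemma A.2, with $z_j=(p-1)\ell(\nu_{j-1})$, proves (i).

*Proof of statement (ii):* We show that $\Lambda_N$ can remain small only if the noise moves many times.

*Step 1: the signal has few abrupt records.* Put $c=a+2\varepsilon$ and, for $n\ge M$,
$$g_n=\max_{M\leq k\leq n}\big(|s_k|-ck\big).$$
This sequence is deterministic and nondecreasing, and $(b-c)n\leq g_n\leq hn$. Call $n>M$ *marked* if $g_n-g_{n-1}>\varepsilon n$. For $m\geq M$,
$$
\sum_{\substack{n>m\\ n\text{ marked}}}n^{-p}\leq\frac1\varepsilon\sum_{n>m}\frac{g_n-g_{n-1}}{n^{p+1}}
=\frac{p+1}{\varepsilon}\int_m^\infty\frac{g_{\lfloor y\rfloor}-g_m}{y^{p+2}}\,dy\leq\frac{3h}{2\varepsilon}\,m^{-p}.
$$
Markov's inequality and (3) then give
$$\mathbb P\big[\exists\text{ marked }n>m:\ |X_n|>\varepsilon n\big]\leq\tfrac12e^{-p\ell(m)}.\tag{6}$$

*Step 2: the cost of noise movements.* Define $\rho_0=M$ and
$$\rho_i=\inf\{n>\rho_{i-1}:\ |W_n-W_{\rho_{i-1}}|>\varepsilon n\}.$$
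For $i\geq1$, call a finite $\rho_i$ *synchronized* if it is marked and $|X_{\rho_i}|>\varepsilon\rho_i$. Otherwise call it *free*. Set
$$(w_i,\gamma_i)=\begin{cases}(p,\ \log R_\varepsilon)&\text{if $\rho_i$ is synchronized},\\(p-1,\ \log r_\varepsilon)&\text{if $\rho_i$ is free}.\end{cases}$$
By (2), $2\gamma_i\leq B_\varepsilon w_i$. By (4) and (6), on $[\rho_{i-1}<\infty]$,
$$\mathbb E\big[e^{w_i\ell(\rho_{i-1})}\mathbb 1_{[\rho_i<\infty]}\mid\mathcal F_{\rho_{i-1}}\big]\leq\tfrac12+\tfrac12=1 .$$
Put $Z_N=\sum_{i\geq1:\,\rho_i\leq N}w_i\ell(\rho_{i-1})$. Lemma A.2 gives $\mathbb P[\exists N:Z_N\geq x]\leq e^{-x}$. It therefore suffices to prove the pathwise inequality
$$\Gamma_N\leq A_\varepsilon\Lambda_N+B_\varepsilon Z_N .\tag{7}$$

*Step 3: a piecewise constant approximation of the signal.* Fix $N\geq M$ and consider $M\leq n\leq N$. Let $U_n=W_{\rho_i}$ for $\rho_i\leq n<\rho_{i+1}$, so that $|W_n-U_n|\leq\varepsilon n$. By the definition of the resets, we can choose $V_n\in\mathcal C_n$ constant on each range $\nu_j\leq n<\nu_{j+1}$. Then $\Delta_n=V_n-U_n$ satisfies $|\Delta_n-s_n|\leq cn$. Thus $G_n=\max_{M\leq k\leq n}|\Delta_k|$ satisfies
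$$(b-c)n\leq g_n\leq G_n\leq(h+c)n .\tag{8}$$
For $n>M$ we have $\varepsilon n\geq b$, and so
$$G_{n-1}\geq(b-c)(n-1)\geq(b-\tau_\varepsilon)n.\tag{9}$$
We claim that:

- $G_n=G_{n-1}$ if $n$ is neither a $\nu_j$ nor a $\rho_i$;
- $G_n\leq R_\varepsilon G_{n-1}$ in all cases;
- $G_n\leq r_\varepsilon G_{n-1}$ if $n$ is a free $\rho_i$ and is not a $\nu_j$.

The first claim holds because then $\Delta_n=\Delta_{n-1}$. The second follows from (8) and (9). For the third, suppose first that $n$ is not marked. Then
$$|\Delta_n|\leq|s_n|+cn\leq g_n+2cn\leq G_{n-1}+(2c+\varepsilon)n .$$
If $n$ is marked, then $|X_n|\leq\varepsilon n$ because $\rho_i$ is free. Since $V_n=V_{n-1}$,
$$|\Delta_n-\Delta_{n-1}|\leq|X_n|+|W_{n-1}-U_{n-1}|\leq2\varepsilon n .$$
In both cases $G_n\leq G_{n-1}+2\tau_\varepsilon n$, which is at most $r_\varepsilon G_{n-1}$ by (9).

*Step 4: summation over scales.* Let $0\leq u<\ell(N)$ and $m=\lfloor Me^u\rfloor$. By (8) and the three claims,
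$$\ell(N)-u-\log R_\varepsilon\leq\log\frac{G_N}{G_m}\leq\sum_{j:\,m<\nu_j\leq N}\log R_\varepsilon+\sum_{i:\,m<\rho_i\leq N}\gamma_i .$$
At most one term of the first sum has $\nu_{j-1}\leq m$, and at most one term of the second has $\rho_{i-1}\leq m$. Each such term is at most $\log R_\varepsilon$. An integer $n$ exceeds $m$ exactly when $\ell(n)>u$, so
$$
\big(\ell(N)-3\log R_\varepsilon-u\big)_+\leq\log R_\varepsilon\sum_{j\geq1:\,\nu_j\leq N}\mathbb 1_{[\ell(\nu_{j-1})>u]}+\sum_{i\geq1:\,\rho_i\leq N}\gamma_i\mathbb 1_{[\ell(\rho_{i-1})>u]} .
$$
Integrate over $u\in[0,\ell(N))$ and multiply by $2$. Since $2\log R_\varepsilon=(p-1)A_\varepsilon$ and $2\gamma_i\leq B_\varepsilon w_i$, we obtain (7). ∎

## IV. ALGORITHM: *Reset*RDT

For $\alpha,\beta\in(0,1)$, Proposition 3.1 suggests the thresholds
$$\lambda_H=L_\alpha,\qquad\lambda_L(N)=\frac{\Gamma_N-B_\varepsilon L_\beta}{A_\varepsilon}.$$
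*Reset*RDT stops at
$$T=\inf\{N>M:\ \Lambda_N\geq\lambda_H\ \text{ or }\ \Lambda_N\leq\lambda_L(N)\}.$$
It decides $\mathcal D=1$ if $\Lambda_T\geq\lambda_H$, and $\mathcal D=0$ otherwise.

### A. Threshold properties

For $x\geq0$, define
$$n_\varepsilon(x)=MR_\varepsilon^3\,e^{\sqrt x}.$$

*Proposition 4.1:* We have:

(i) if $x,u\geq0$ and $N\geq n_\varepsilon(x)e^u$, then $N>M$ and $\Gamma_N\geq x+u^2$;

(ii) $\lambda_L(N)\geq\lambda_H$ for all $N\geq n_\varepsilon(A_\varepsilon L_\alpha+B_\varepsilon L_\beta)$.

*Proof:* In (i), $N>M$ because $R_\varepsilon>1$, and (5) gives $\Gamma_N\geq(\sqrt x+u)^2$. Statement (ii) follows by taking $u=0$. ∎

Thus the two thresholds meet, and the test truncates itself.

## V. ANALYSIS: PFA, PMD AND SAMPLE SIZE

The first theorem provides the error control of [1, Theorem 5.2] without the Gaussian assumption.

*Theorem 5.1 (Non-asymptotic guarantees):* Under Assumptions 2.1 and 2.2, for all $\alpha,\beta\in(0,1)$ and $\varepsilon\in(0,(b-a)/3)$:

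(i) *Reset*RDT has levels $(\alpha,\beta)$;

(ii) for every observation sequence, $T\leq\lceil n_\varepsilon(A_\varepsilon L_\alpha+B_\varepsilon L_\beta)\rceil$;

(iii) with $c_\varepsilon=2+\sqrt{\pi A_\varepsilon}\,e^{A_\varepsilon/4}$,
$$\mathbb E[T]\leq\begin{cases}c_\varepsilon\, n_\varepsilon(B_\varepsilon L_\beta)&\text{under }\mathcal H_0,\\ c_\varepsilon\, n_\varepsilon(A_\varepsilon L_\alpha)&\text{under }\mathcal H_1.\end{cases}$$

*Proof:* Statement (i) follows from Proposition 3.1 with $x=L_\alpha$ and $x=L_\beta$, respectively. Statement (ii) follows from Proposition 4.1.

For (iii), let $m=n_\varepsilon(B_\varepsilon L_\beta)$ under $\mathcal H_0$, and $m=n_\varepsilon(A_\varepsilon L_\alpha)$ under $\mathcal H_1$. Take $u>0$ and $N=\lceil me^u\rceil$, and apply Proposition 4.1(i).

Under $\mathcal H_0$, the event $[T>N]$ implies $\Lambda_N>\lambda_L(N)\geq u^2/A_\varepsilon$. Under $\mathcal H_1$, it implies $\Lambda_N<L_\alpha$, and hence $A_\varepsilon\Lambda_N+u^2\leq\Gamma_N$. Since $B_\varepsilon\leq A_\varepsilon$, Proposition 3.1 gives in both cases
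$$\mathbb P[T-1>me^u]\leq\mathbb P[T>N]\leq e^{-u^2/A_\varepsilon}.$$
Therefore
$$\mathbb E[T]\leq1+m+m\int_0^\infty e^{u-u^2/A_\varepsilon}\,du\leq c_\varepsilon m .\qquad∎$$

The next theorem is our main result.

*Theorem 5.2 (Optimal sample sizes):* Under Assumptions 2.1 and 2.2, there is a constant $C$, depending only on $p,\kappa,\tau^-,\tau^+,\tau_H$ and $N_0$, such that for all $\alpha,\beta\in(0,1/4]$,
$$
\begin{aligned}
L^{-C}e^{\sqrt{BL_\beta}}&\leq N_0^*\leq CL\,e^{\sqrt{BL_\beta}},\\
L^{-C}e^{\sqrt{AL_\alpha}}&\leq N_1^*\leq CL\,e^{\sqrt{AL_\alpha}},\\
L^{-C}e^{\sqrt{AL_\alpha+BL_\beta}}&\leq N^*_{\rm FSS}\leq CL\,e^{\sqrt{AL_\alpha+BL_\beta}}.
\end{aligned}\tag{10}
$$
*Reset*RDT with $\varepsilon=(b-a)/(4\sqrt L)$ attains the three upper bounds simultaneously.

*Proof:* Note that $L>2$.

*Upper bounds:* For the stated $\varepsilon$, the formula for $K$ and (3) give $M=O(\varepsilon^{-2})=O(L)$. The functions $R(\cdot)$, $A(\cdot)$ and $B(\cdot)$ are positive and Lipschitz on $[a,a+\frac34(b-a)]$. Hence $R_\varepsilon$ and $c_\varepsilon$ are bounded, and both $A_\varepsilon/A$ and $B_\varepsilon/B$ equal $1+O(L^{-1/2})$. It follows that
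$$\sqrt{A_\varepsilon x+B_\varepsilon y}\leq\sqrt{Ax+By}+O(1)\qquad\text{for }0\leq x,y\leq L .$$
The upper bounds now follow from Theorem 5.1.

*Lower bounds:* Take any test with levels $(\alpha,\beta)$. Choose
$$u_0\in\{0,\ L_\alpha-\log4\},\qquad u_1\in\{0,\ L_\beta-\log4\},$$
so that $\alpha e^{u_0}\leq1/4$ and $\beta e^{u_1}\leq1/4$. Suppose first that $u_0+u_1\geq C_0$, where $C_0$ is the constant of Proposition B.2. That proposition provides an integer
$$N\geq L^{-C_0}e^{\sqrt{Au_0+Bu_1}},$$
distributions $\mathbb P_i\in\mathcal P_i$, and a probability $\mathbb Q$ such that $\mathbb P_i\geq\frac78e^{-u_i}\mathbb Q$ on the first $N$ observations. Consequently,
$$\mathbb Q[T\leq N]=\mathbb Q[T\le N,\mathcal D=1]+\mathbb Q[T\le N,\mathcal D=0]\leq\tfrac87\big(\alpha e^{u_0}+\beta e^{u_1}\big)\leq\tfrac47 .$$
We apply this three times.

- With $(u_0,u_1)=(0,L_\beta-\log4)$, we get $\mathbb P_0[T>N]\geq\frac78\cdot\frac37$, so $N_0^*\geq3N/8$.
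- With $(u_0,u_1)=(L_\alpha-\log4,0)$, we get in the same way $N_1^*\geq3N/8$.
- With $(u_0,u_1)=(L_\alpha-\log4,L_\beta-\log4)$, we get $\mathbb Q[T>N]>0$, so $N^*_{\rm FSS}>N$.

The terms $\log4$ change the exponents by $O(1)$, and constant factors can be absorbed in $L^{-C}$. Finally, if $u_0+u_1<C_0$ in one of the three cases, then the corresponding exponential in (10) is bounded, and the lower bound follows from $T\geq1$. ∎

*Remark 2:* The distributions $\mathbb P_0$ and $\mathbb P_1$ share the same noise distribution, which depends on $(\alpha,\beta)$. The lower bounds therefore hold even if the noise distribution is revealed to the test. ∎

*Remark 3:* For $\alpha=\beta\to0$, Theorem 5.2 gives
$$N_0^*=(N^*_{\rm FSS})^{\sqrt{B/(A+B)}+o(1)},\qquad N_1^*=(N^*_{\rm FSS})^{\sqrt{A/(A+B)}+o(1)}.\tag{11}$$
Both exponents are below one. An advantage of *Seq*RDT over *Block*RDT was observed by simulation in [1]. Under moment assumptions, (11) proves a polynomial advantage of sequential testing over every FSS test. ∎

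## VI. AN EXTENSION

*Proposition 6.1:* Theorems 5.1 and 5.2 hold, with the same $A$ and $B$, in each of the following models.

(i) The observations lie in $\mathbb R^d$, the symbol $|\cdot|$ denotes the Euclidean norm, and $\mathbb EX_1=0$, $\mathbb E|X_1|^2=1$, $\mathbb E|X_1|^p\leq\kappa$. Here $K(\varepsilon)$ is replaced by $dK(\varepsilon/\sqrt d)$, and $C$ may depend on $d$.

(ii) We have $(p,\kappa)=(2,1)$, and $X$ is any real martingale difference sequence, independent of $\Xi$, with conditional variances at most one.

*Proof:* In (i), the sets $\mathcal C_n$ are closed balls. Applying Lemma A.1 to each coordinate gives (4). The remainder of Proposition 3.1 uses no property of $|\cdot|$ other than its being a norm.

In (ii), the martingale inequality in the proof of Lemma A.1 and Markov's inequality give (4) and (6) conditionally on $\mathcal F_m$. This is the only form in which they are used.

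The upper bounds follow as before. The lower bounds persist because each model contains the scalar i.i.d. model, placed on a line in case (i). ∎

## VII. COMPARISON AND DISCUSSION

### A. Tests that threshold the sample mean

Call a test a *mean-threshold test* if it has the following form. Given deterministic thresholds $-\infty\leq\lambda^-_N\leq\lambda^+_N\leq\infty$, it stops when $|\langle Y\rangle_N-\xi_0|$ first leaves $(\lambda^-_N,\lambda^+_N]$. It decides $\mathcal H_1$ exactly when the upper threshold is exceeded. Infinite thresholds describe a buffer, and equal thresholds describe a truncation. The class thus includes *Seq*RDT and *Block*RDT with any tuning.

*Proposition 7.1:* There is $c_0>0$, depending only on $p,\kappa$ and $b$, such that every mean-threshold test with levels $(\alpha,\beta)$ satisfies
$$\sup_{\mathbb P\in\mathcal P_1}\mathbb E[T]\geq(1-\beta)\,c_0\,\alpha^{-1/p}.$$

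*Proof:* Let $\mathbb P\in\mathcal P_1$ have $\Xi_n=\xi_0+b$ and noise uniform on $\{-1,1\}$. Then $|\langle Y\rangle_n-\xi_0|\leq b+1$ for all $n$. If $\mathbb P[T=N,\mathcal D=1]>0$, it follows that $\lambda^+_N<b+1$ and that $\lambda^-_n<b+1$ for every $n\leq N$.

Fix such an $N$. Now take $\Xi_n=\xi_0$ and the noise (12) of Appendix B, with $J=1$, $I_1=\{1\}$ and $x_1=(b+2)N$. The event that $\chi_{1,1}=1$ and $\chi_{1,n}=0$ for $2\le n\le N$ has probability at least $\pi_1(1-2N\pi_1)\geq\frac78\pi_1$. On this event, $S_n\geq x_1-n\geq(b+1)n$ for all $n\leq N$, so the test raises a false alarm. Hence
$$\alpha\geq\frac7{16}\left(\frac{\eta}{(b+2)N}\right)^p,$$
that is, $N\geq c_0\alpha^{-1/p}$. Under $\mathbb P$, stopping before $c_0\alpha^{-1/p}$ is therefore a missed detection, which has probability at most $\beta$. ∎

### B. The role of the tolerances

The two terms defining $B$ describe two ways for noise to hide a signal. A jump at a freely chosen time near $n$ has probability of order $n^{1-p}$ and hides the signal until about time $rn$. A jump synchronized with a jump of the signal has probability of order $n^{-p}$, but hides it until about time $Rn$.

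Both regimes occur for the tolerances $\tau^-=0.1$ and $\tau^+=0.3$ used in the experiments of [1]. Table I evaluates (2) and the exponents in (11).

| $\tau_H$ | $A$ | $B$ | Dominant jumps in $B$ | $\sqrt{B/(A+B)}$ | $\sqrt{A/(A+B)}$ |
|---|---|---|---|---|---|
| 0.5 | 2.20 | 1.39 | free | 0.62 | 0.78 |
| 0.7 | 2.77 | 1.39 | tie | 0.58 | 0.82 |
| 0.9 | 3.22 | 1.61 | synchronized | 0.58 | 0.82 |

TABLE I: Optimal constants and exponents for $p=2$.

### C. Limitations

If the noise is known to be Gaussian, a number of samples logarithmic in $1/\alpha\beta$ suffices, and tests designed for that case are faster than *Reset*RDT. Theorem 5.2 shows that no test can retain this rate under a moment assumption alone.

The guarantees of Theorem 5.1 hold at all levels, but the prefactor $MR_\varepsilon^3$ is large and has not been optimized. The gain in sample size over mean-threshold tests is asymptotic as the levels tend to zero. We make no claim of such a gain at moderate levels.

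## VIII. CONCLUSION

Prescribed error levels can be met in sequential RDT when only the variance of the noise is known. The required sample size is exponential in the square root of the logarithm of the inverse error level. We found the exact constants in the exponent for sequential and FSS tests, and *Reset*RDT attains them simultaneously in any fixed dimension. The exact powers of $L$ in (10) remain open.

## APPENDIX A
## USEFUL LEMMAS

*Lemma A.1:* Let the $X_n$ be i.i.d. and centered, with variance at most one and $\mathbb E|X_1|^p\leq\kappa$. For $\varepsilon>0$ and every integer $m\geq1$,
$$\mathbb P\big[\exists k\geq1:\ |W_k|>\varepsilon(m+k)\big]\leq K(\varepsilon)\,m^{1-p},$$
where $K(\varepsilon)=\varepsilon^{-2}$ for $p=2$, and
$$K(\varepsilon)=180\cdot3^p\kappa\,\varepsilon^{-p}+12\big(9p(p+2)^2e^p\varepsilon^{-2}\big)^{p-1}\quad\text{for }p>2.$$

*Proof:* For $p=2$, we use the Hájek–Rényi–Chow inequality [16]. For a square-integrable martingale $W$ with $W_0=0$ and increments $X_k$, and for positive nonincreasing $c_k$, it states that
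$$\mathbb P\big[\sup_kc_k|W_k|>1\big]\leq\sum_kc_k^2\,\mathbb EX_k^2.$$
Take $c_k=1/(\varepsilon(m+k))$ and use $\sum_{k\geq1}(m+k)^{-2}\leq1/m$.

For $p>2$, the Fuk–Nagaev inequality [17, Corollary 1.8], applied to both tails, gives
$$\mathbb P[|W_k|\geq x]\leq2\Big(1+\frac2p\Big)^p\frac{k\kappa}{x^p}+2\exp\Big(-\frac{2x^2}{(p+2)^2e^pk}\Big).$$
Etemadi's inequality [18, Theorem 22.5] states that
$$\mathbb P\big[\max_{k\leq 2n}|W_k|\geq3x\big]\leq3\max_{k\leq 2n}\mathbb P[|W_k|\geq x].$$
Take $x=\varepsilon n/3$, and use $(1+2/p)^p\leq e^2$ and $e^{-y}\leq(p/y)^{p-1}$ for $y>0$. This yields
$$\mathbb P\big[\max_{k\leq2n}|W_k|\geq\varepsilon n\big]\leq\tfrac12K(\varepsilon)\,n^{1-p}.$$
The event in the lemma is contained in the union of these events over $n=2^jm$, $j\geq0$. Since $\sum_{j\ge0}2^{j(1-p)}\leq2$, the result follows. ∎

*Lemma A.2:* Let $\sigma_0\leq\sigma_1\leq\cdots$ be stopping times with $\sigma_0<\infty$, and let $z_j\geq0$ be $\mathcal F_{\sigma_j}$-measurable. Suppose that, for every $j\ge1$,
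$$\mathbb E\big[e^{z_j}\mathbb 1_{[\sigma_j<\infty]}\mid\mathcal F_{\sigma_{j-1}}\big]\leq1\quad\text{on }[\sigma_{j-1}<\infty].$$
Then, for $x>0$,
$$\mathbb P[\exists k:\ \sigma_k<\infty,\ z_1+\dots+z_k\geq x]\leq e^{-x}.$$

*Proof:* The sequence $\mathbb 1_{[\sigma_k<\infty]}e^{z_1+\dots+z_k}$ is a nonnegative supermartingale for $(\mathcal F_{\sigma_k})$ and starts at $1$. By Ville's maximal inequality, it reaches $e^x$ with probability at most $e^{-x}$. ∎

## APPENDIX B
## CONSTRUCTION FOR THE LOWER BOUNDS IN THEOREM 5.2

Put $\eta=1/8$ if $p=2$, and $\eta=\min\{1/8,\kappa^{1/p}-1\}$ if $p>2$. The first lemma places prescribed jumps in an admissible i.i.d. noise.

*Lemma B.1:* Let $I_1,\dots,I_J$ be nonempty finite sets of positive integers, called windows, and let $x_1,\dots,x_J\in\mathbb R$. Put
$$\pi_j=\frac12\left(\frac{\eta}{J\max\{|I_j|,|x_j|\}}\right)^p .$$
Let $t_1,\dots,t_J$ be independent, with $t_j$ uniform on $I_j$. There exist a finitely supported i.i.d. noise $X$ satisfying Assumption 2.2, and a process $X^\circ$ independent of $(t_j)$, with the following property. For every $\mathcal J\subset\{1,\dots,J\}$, there is an event $E_{\mathcal J}$ with
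$$\mathbb P(E_{\mathcal J})\geq\frac78\prod_{j\in\mathcal J}|I_j|\pi_j,$$
conditionally on which $X$ is distributed as $\big(X^\circ_n+\sum_{j\in\mathcal J}x_j\mathbb 1_{[t_j=n]}\big)_{n\geq1}$.

*Proof:* Take mutually independent variables $\zeta_n$ and $\chi_{j,n}$, independent of $(t_j)$. Each $\zeta_n$ is uniform on $\{-1,1\}$. Each $\chi_{j,n}$ equals $1$ and $-1$ with probability $\pi_j$ each, and equals $0$ otherwise. By Minkowski's inequality, $X'_n=\sum_jx_j\chi_{j,n}$ satisfies
$$\|X'_n\|_2\leq\|X'_n\|_p\leq\sum_j|x_j|(2\pi_j)^{1/p}\leq\eta .$$
Define
$$X_n=\big(1-\|X_1'\|_2^2\big)^{1/2}\zeta_n+\sum_jx_j\chi_{j,n}.\tag{12}$$
This noise is centered, has variance one, and satisfies $\|X_n\|_p\leq1+\eta$. Hence Assumption 2.2 holds.

Let $X^\circ_n=X_n-\sum_{j:\,n\in I_j}x_j\chi_{j,n}$. The process $X^\circ$ is independent of the variables $\chi_{j,n}$ with $n\in I_j$. Let $E_{\mathcal J}$ be the event that:

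- for each $j\in\mathcal J$, exactly one of the $\chi_{j,n}$ with $n\in I_j$ is nonzero, and it equals $1$;
- for each $j\notin\mathcal J$, all the $\chi_{j,n}$ with $n\in I_j$ vanish.

Given $E_{\mathcal J}$, the positions of the nonzero variables are independent, uniform on their windows, and independent of $X^\circ$. This gives the stated conditional distribution. Finally,
$$\mathbb P(E_{\mathcal J})\geq\prod_{j=1}^J(1-2\pi_j)^{|I_j|}\prod_{j\in\mathcal J}|I_j|\pi_j,$$
and the first product is at least $1-\sum_j2\pi_j|I_j|\geq1-\eta\geq7/8$. ∎

*Proposition B.2:* There is $C_0>1$, depending only on $p,\kappa,a,b,h$, such that the following holds whenever $u_0,u_1\geq0$ and $u=u_0+u_1\geq C_0$. There exist an integer
$$N\geq u^{-C_0}e^{\sqrt{Au_0+Bu_1}},$$
distributions $\mathbb P_0\in\mathcal P_0$ and $\mathbb P_1\in\mathcal P_1$ with the same finitely supported noise distribution, and a probability $\mathbb Q$ on $\mathbb R^N$, such that
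$$\mathbb P_i[(Y_1,\dots,Y_N)\in E]\geq\tfrac78e^{-u_i}\,\mathbb Q(E)$$
for $i=0,1$ and every Borel set $E$.

*Proof:* We build two signals whose partial sums differ by a staircase. Each jump of the staircase is then assigned to one hypothesis, under which it is produced by the noise.

Put $\delta=u^{-1/2}$ and $v_i=(u_i-C_1\sqrt u\log u)_+$, where $C_1$ is chosen in Step 5. The constants in $O(\cdot)$ depend only on $p,\kappa,a,b,h$, and not on $C_1$. Throughout, $u$ is sufficiently large, depending on these parameters and on $C_1$. In particular, $v_0+v_1>0$.

*Step 1: scales.* We use stages $k=1,2,\dots$, each assigned to one hypothesis and carrying parameters $(\theta_k,w_k)$:

- a stage assigned to $\mathcal H_0$ has $(\theta_k,w_k)=(R,p-1)$;
- a stage assigned to $\mathcal H_1$ has $(\theta_k,w_k)=(R,p)$ if $B=2\log R/p$, and $(\theta_k,w_k)=(r,p-1)$ otherwise.

Thus $2\log\theta_k/w_k$ equals $A$ for the stages of $\mathcal H_0$ and $B$ for those of $\mathcal H_1$. In particular, the $\theta_k$ are bounded away from $1$. Set $\theta_0=R$ and
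$$m_0=\lceil1/\delta\rceil,\qquad m_{k+1}=\lfloor(1-\delta)\theta_km_k\rfloor,\qquad y_k=\log m_k .$$
Recursively, assign stage $k\geq1$ to $\mathcal H_0$ if $y_k^2<Av_0$, and to $\mathcal H_1$ if $Av_0\leq y_k^2<Av_0+Bv_1$. Stop at the first index $k^*+1\ge1$ with $y_{k^*+1}^2\geq Av_0+Bv_1$, and put $N=m_{k^*+1}$.

By induction, $\delta m_k\geq1$ and
$$m_{k+1}\geq(1-2\delta)\theta_km_k,\qquad(1-\delta)m_{k+1}\geq m_k .\tag{13}$$
The $m_k$ therefore grow geometrically. Hence $k^*=O(\sqrt u)$, and $y_k=O(\sqrt u)$ for $k\leq k^*+1$.

*Step 2: the staircase.* For $0\leq k\leq k^*$, define $d_k$ by $|d_k|=(b-a)m_{k+1}$ and the following signs. Take $d_0>0$, reverse the sign at each stage of $\mathcal H_0$, and keep it at each stage of $\mathcal H_1$. Then
$$b-a\leq\frac{|d_k|}n\leq(b-a)\theta_k\leq h+a\qquad\text{for }(1-\delta)m_k<n\leq m_{k+1}.\tag{14}$$

Stage $k$ has one jump, of size $d_k-d_{k-1}$. If $w_k=p$, its window is $I_k=\{m_k\}$. If $w_k=p-1$, its window $I_k$ is the set of integers in $((1-\delta)m_k,m_k]$. We call the latter windows *wide*; they satisfy $|I_k|\geq\delta m_k$. By (13), $I_k\subset(m_{k-1},m_k]$.

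We add $m_0$ initial jumps of size $d_0/m_0$, with windows $\{1\},\dots,\{m_0\}$. All of them are assigned to one hypothesis $\mathcal H_i$ with $v_i>0$.

Place the jumps independently and uniformly in their windows. Let $D^i_n$ be the sum of the jumps assigned to $\mathcal H_i$ that occur up to time $n$, and let $D_n=D^0_n+D^1_n$.

*Step 3: the signals.* For $n\leq N$, we construct $s^0_n$ and $s^1_n$ with
$$|s^0_n|\leq an,\qquad bn\leq|s^1_n|\leq hn,\qquad s^1_n-s^0_n=D_n,\tag{15}$$
in such a way that $s^i$ does not depend on the times of the jumps assigned to $\mathcal H_i$. There are three cases.

(a) *The time $n$ lies in no wide window.* Then $D_n$ is deterministic, and $|D_n|/n\in[b-a,h+a]$ by (14). For $n\leq m_0$, this uses $D_n/n=d_0/m_0$. Let $s^1_n/n$ be the point of $[-h,-b]\cup[b,h]$ nearest to $D_n/n$, and put $s^0_n=s^1_n-D_n$. Then (15) holds.

(b) *The time $n$ lies in the wide window of a stage $k$ of $\mathcal H_1$.* Then $\theta_k=r$ and $D_n\in\{d_{k-1},d_k\}$. These two values have a common sign $\varsigma$. By (14), $(b-a)n\leq|d_{k-1}|\leq|d_k|\leq(b+a)n$. Put $s^1_n=\varsigma bn$ and $s^0_n=s^1_n-D_n$. Then (15) holds, $s_n^1$ is deterministic, and $s_n^0$ depends only on the jump time of stage $k$.

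(c) *The time $n$ lies in the window of a stage $k$ of $\mathcal H_0$.* Let $\varsigma$ be the sign of $d_{k-1}$, so that $d_k$ has sign $-\varsigma$. Put $s^0_n=\varsigma an$ and $s^1_n=s^0_n+D_n$. By (13) and (14),
$$
\frac{|s^1_n|}{n}\in\begin{cases}\big[\,b,\ a+(b-a)/(1-\delta)\,\big]&\text{if }D_n=d_{k-1},\\[2pt] \big[\,(1-2\delta)(h+a)-a,\ h\,\big]&\text{if }D_n=d_k.\end{cases}
$$
Since $b<h$, both intervals lie in $[b,h]$ when $\delta$ is small. Then (15) holds, $s_n^0$ is deterministic, and $s_n^1$ depends only on the jump time of stage $k$.

For $n>N$, put $s^0_n=0$ and $s^1_n=bn$. With $s^i_0=0$, the signal $\Xi^i_n=\xi_0+s^i_n-s^i_{n-1}$ satisfies $\mathcal H_i$.

*Step 4: the common component.* Apply Lemma B.1 to all $J=m_0+k^*$ jumps, after reversing the signs of those assigned to $\mathcal H_1$. Let $\mathbb P_i$ be the distribution of $\Xi^i+X$, with $\Xi^i$ independent of all the variables in (12). Then $\mathbb P_i\in\mathcal P_i$.

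Let $\mathbb Q$ be the distribution of $(Y_1,\dots,Y_N)$ when, for $n\leq N$,
$$S_n=s^0_n+D^0_n+\sum_{k\leq n}X^\circ_k=s^1_n-D^1_n+\sum_{k\leq n}X^\circ_k .$$
The two expressions agree by (15).

Let $\mathcal J_i$ be the set of jumps assigned to $\mathcal H_i$. In the model defining $\mathbb P_i$, condition on $E_{\mathcal J_i}$. The noise then supplies the jumps of $\mathcal J_i$ at independent uniform times. The signal depends only on the times of the other jumps, which are also uniform and are independent of the noise. The conditional distribution of $(Y_1,\dots,Y_N)$ is therefore $\mathbb Q$. By Lemma B.1, the required domination follows once we show that
$$\Sigma_i:=-\sum_{j\in\mathcal J_i}\log(|I_j|\pi_j)\leq u_i .\tag{16}$$

*Step 5: the cost of the jumps.* If $v_i=0$, then $\mathcal J_i$ is empty and (16) holds. Suppose that $v_i>0$.

We have $J=O(\sqrt u)$. Each initial jump has bounded size and contributes $O(\log u)$. The jump of stage $k$ has size $O(m_k)$, and $|I_k|\leq m_k$. Its contribution is thus at most
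$$p\,y_k-\log|I_k|+O(\log u)\leq w_ky_k+O(\log u).$$
By (13), $y_{k+1}-y_k\geq\log\theta_k-4\delta$. Since $\delta y_k=O(1)$,
$$2y_k\log\theta_k\leq y_{k+1}^2-y_k^2+O(1).$$
The left side equals $Aw_ky_k$ for a stage of $\mathcal H_0$, and $Bw_ky_k$ for a stage of $\mathcal H_1$.

The stages of each hypothesis are consecutive, so the differences $y_{k+1}^2-y_k^2$ telescope. Each difference is $O(\sqrt u)$. By the assignment rule, their sum is therefore at most $Av_0+O(\sqrt u)$ for $\mathcal H_0$, and at most $Bv_1+O(\sqrt u)$ for $\mathcal H_1$. We conclude that
$$\Sigma_i\leq v_i+O(\sqrt u\log u).$$
Choosing $C_1$ larger than the implied constant proves (16).

Finally, $Au_0+Bu_1\geq Bu$ and $0\le u_i-v_i\leq C_1\sqrt u\log u$. Hence
$$\log N\geq\sqrt{Av_0+Bv_1}\geq\sqrt{Au_0+Bu_1}-\frac{(A+B)C_1}{\sqrt B}\log u .$$
Taking $C_0$ large enough completes the proof. ∎

## REFERENCES

[1] P. Khanduri, D. Pastor, V. Sharma, and P. K. Varshney, "Sequential random distortion testing of non-stationary processes," *IEEE Trans. Signal Process.*, vol. 67, no. 21, pp. 5450–5462, 2019.

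[2] A. Wald, "Sequential tests of statistical hypotheses," *Ann. Math. Statist.*, vol. 16, no. 2, pp. 117–186, 1945.

[3] D. Pastor and Q.-T. Nguyen, "Random distortion testing and optimality of thresholding tests," *IEEE Trans. Signal Process.*, vol. 61, no. 16, pp. 4161–4171, 2013.

[4] D. Pastor and Q.-T. Nguyen, "Robust statistical process control in Block-RDT framework," in *Proc. IEEE ICASSP*, 2015, pp. 3896–3900.

[5] P. Khanduri, D. Pastor, V. Sharma, and P. K. Varshney, "Truncated sequential non-parametric hypothesis testing based on random distortion testing," *IEEE Trans. Signal Process.*, vol. 67, no. 15, pp. 4027–4042, 2019.

[6] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform, nonparametric, nonasymptotic confidence sequences," *Ann. Statist.*, vol. 49, no. 2, 2021.

[7] O. Catoni, "Challenging the empirical mean and empirical variance: A deviation study," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 48, no. 4, 2012.

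[8] H. Wang and A. Ramdas, "Catoni-style confidence sequences for heavy-tailed mean estimation," arXiv:2202.01250.

[9] P. Mineiro, "A lower confidence sequence for the changing mean of non-negative right heavy-tailed observations with bounded mean," arXiv:2210.11133.

[10] I. Waudby-Smith, D. Arbour, R. Sinha, E. H. Kennedy, and A. Ramdas, "Time-uniform central limit theory and asymptotic confidence sequences," arXiv:2103.06476.

[11] A. Bhattacharya, Z. Palmowski, and B. Zwart, "Persistence of heavy-tailed sample averages: Principle of infinitely many big jumps," arXiv:1902.09922.

[12] I. Lazaridis and S. Mehrotra, "Capturing sensor-generated time series with quality guarantees," in *Proc. IEEE ICDE*, 2003.

[13] S. Shekhar and A. Ramdas, "Reducing sequential change detection to sequential estimation," arXiv:2309.09111.

[14] T. W. Anderson, "A modification of the sequential probability ratio test to reduce the sample size," *Ann. Math. Statist.*, vol. 31, no. 1, 1960.

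[15] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira, "Sub-Gaussian mean estimators," *Ann. Statist.*, vol. 44, no. 6, 2016.

[16] Y. S. Chow, "A martingale inequality and the law of large numbers," *Proc. Amer. Math. Soc.*, vol. 11, pp. 107–111, 1960.

[17] S. V. Nagaev, "Large deviations of sums of independent random variables," *Ann. Probab.*, vol. 7, no. 5, pp. 745–789, 1979.

[18] P. Billingsley, *Probability and Measure*, 3rd ed. Wiley, 1995.
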